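# A Short Proof of Asymptotic Normality for Debiased Weighted Surrogate Index Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main limit theorem of Fan, Manzanares, Park and Qi (2026): their debiased estimators of the worst-case bounds on a long-term treatment effect are jointly asymptotically normal. We put their moment functions in a common form and compute the bias exactly. It consists of two products of nuisance errors and one further term, which a one-dimensional integral controls. The same proof covers continuous and binary outcomes, smooth copulas, and variance estimation. It uses only calculus and elementary probability.

## 1 Introduction

Suppose an experiment records a treatment and short-term surrogates, while a second sample records the surrogates and a long-term outcome. Athey et al. (2025) identify the average treatment effect (ATE) on that outcome when it is conditionally independent of treatment. Chen and Ritzwoller (2023) supply the corresponding semiparametric theory.

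Fan, Manzanares, Park and Qi (2026), henceforth FMPQ, replace conditional independence by a conditional copula. A given copula identifies the ATE (their Theorem 3.1), and the two Fréchet–Hoeffding copulas give worst-case bounds. Their main result is the joint asymptotic normality of cross-fitted estimators of these bounds (Theorem 4.1). They also give a consistent variance estimator (Theorem 4.2) and a limit theorem for smooth copulas (Theorem 5.1).

The proofs of the two normality theorems fill most of their appendix and supplement, and we know of no other proofs. FMPQ split each moment function into seven pieces and study the $L_q$ norm, the $L_2$ error and the bias of the pieces separately. Eight remainder terms result for the worst-case bounds. The calculation is then repeated for smooth copulas, with fourteen remainder terms.

This paper replaces those calculations by one identity with three terms. The product of treatment and outcome is never observed, and each of FMPQ's moment functions substitutes for it a *sum* of two variables, one observed in each sample. For any such sum, the bias equals two products of nuisance errors plus the error in the conditional mean of the sum (Lemma 3.1). Only this last error needs a copula-specific argument. It is the same in both treatment arms up to sign, and it has a closed form (Lemma 3.2). For the worst-case bounds, the estimated surrogacy score cancels from it exactly.

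The estimands, estimators and theorems are due to FMPQ, and our tools are familiar. Ji, Lei and Spector (2023) estimate bounds through additive dual functions. Our formula (B.1) is the representation of Rockafellar and Uryasev (2002) with the remainder given by the identity of Knight (1998). Its quadratic bound and the treatment of binary outcomes follow Dorn, Guo and Kallus (2025), as in FMPQ; the latter is a margin argument in the style of Audibert and Tsybakov (2007). Semenova (2025) and He and Li (2026) study related moment functions for other estimands. Exact remainder calculations and the cross-fitting step are standard (Chernozhukov et al., 2018; Kennedy, 2022). Our contribution is the reduction to a single short calculation. No result from these papers is used without proof.

Section 2 fixes notation and recalls identification. Section 3 states the limit theorem and the two lemmas, and compares our assumptions with FMPQ's. Section 4 concludes. Appendices A and B contain all proofs. Appendix C shows that four conditions which FMPQ use without stating them cannot be omitted.

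## 2 Setup and Identification

Let $A=1$ mark the experimental sample and $A=0$ the observational sample. Let $W$ be the binary treatment, $Y=Y(W)$ the long-term outcome, and $V=(S,X)$ the surrogates and baseline covariates. Define
$$
e=\mathbb P(W=1\mid X,A=1),\quad r=\mathbb P(W=1\mid V,A=1),\quad \pi=\mathbb P(A=1\mid V),\quad \varphi=\mathbb P(A=1)>0 .
$$
FMPQ write these as $\rho(X)$, $\rho(S,X)$, $\varphi(S,X)$ and $\varphi$. Put $\ell=\pi/(1-\pi)$. Put $W_1=W$ and $W_0=1-W$, and define $e_w$ and $r_w$ from $e$ and $r$ in the same way.

We write $\mathbb E_O=\mathbb E[\,\cdot\mid V,A=0]$. The distribution function, quantile function and mean of $Y$ given $(V,A=0)$ are $F$, $Q$ and $\mu$. Dependence on $V$ is suppressed.

The following assumption, implied by FMPQ's Assumptions 2.1, 2.2 and 2.4, is maintained throughout.

**Assumption 2.1.** (i) We observe $n$ i.i.d. copies of $Z=(A,V,AW,(1-A)Y)$. (ii) Given $(X,A=1)$, $W$ is independent of $(Y(0),Y(1))$, and $0<e<1$. (iii) Given $V$, $A$ is independent of $Y$, and $\pi<1$.

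**Definition 2.1 (Weighted Surrogate Indices).** Let $C$ be a copula, possibly depending on $V$. For $(U,U')\sim C$, let $b(u,t)=\mathbb P(U'>1-t\mid U=u)$. Set
$$
g_1=\int_0^1Q(u)\,b(u,r)\,du,\qquad g_0=\mu-g_1 .
$$
The weighted surrogate indices are $\mu_w=g_w/r_w$, with $0/0=0$. Further, set
$$
\bar\mu_w=\mathbb E[\mu_w\mid W=w,X,A=1],\qquad \tau_C=\mathbb E[\bar\mu_1-\bar\mu_0\mid A=1].
$$

By iterated expectations,
$$
\mathbb E[g_w\mid X,A=1]=\mathbb E[W_w\mu_w\mid X,A=1]=e_w\bar\mu_w. \tag{2.1}
$$
The upper Fréchet–Hoeffding copula $C_+$ has $b(u,t)=\mathbf 1\{u>1-t\}$, and the lower one $C_-$ has $b(u,t)=\mathbf 1\{u<t\}$. FMPQ's worst-case bounds are $\tau_{C_+}$ and $\tau_{C_-}$.

**Theorem 2.1 (FMPQ, Theorem 3.1).** *Suppose the potential outcomes are integrable and $C$ is a copula of $(Y,W)$ given $(V,A=1)$. Then $\mathbb E[Y(1)-Y(0)\mid A=1]$ equals*
$$
\tau_C=\mathbb E\Big[\frac{W\mu_1}{e}-\frac{(1-W)\mu_0}{1-e}\,\Big|\,A=1\Big]=\mathbb E\Big[\frac{r\mu_1}{e(1-e)}-\frac{\mu}{1-e}\,\Big|\,A=1\Big].
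$$
*If $F$ is degenerate, $\tau_C$ does not depend on $C$.*

FMPQ's proof of this result is already short. Appendix A gives a condensed version.

## 3 Debiased Estimation and Inference

### 3.1 A Common Form for the Moment Functions

Let $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and
$$
J(u,z)=(1-u)z+(Y-z)_+ .
$$
Define $d$ and $H_1$ by
$$
\begin{array}{lll}
C=C_+: & d=Q(1-r), & H_1=J(1-r,d);\\[3pt]
C=C_-: & d=Q(r), & H_1=Y-J(r,d);\\[3pt]
C\text{ smooth}: & d=\int_0^1Q(u)\,\partial_tb(u,r)\,du,\quad & H_1=b(0,r)Y+\int_0^1J(u,Q(u))\,\partial_ub(u,r)\,du .
\end{array} \tag{3.1}
$$
In every case let $H_0=Y-H_1$. The moment function is $m_C(Z,\tau,\eta)=(\psi_1-\psi_0-A\tau)/\varphi$, where
$$
\psi_w=A\bar\mu_w\Big(1-\frac{W_w}{e_w}\Big)+\frac1{e_w}\Big\{Ag_w+Ad\,(W_w-r_w)+(1-A)\,\ell\,(H_w-g_w)\Big\}. \tag{3.2}
$$

The nuisance parameter is $\eta=(\omega,\kappa)$, with $\omega=(e,r,\pi,\varphi)$ and $\kappa=(\mu_0,\mu_1,\bar\mu_0,\bar\mu_1,d)$. For a smooth copula, $\kappa$ also contains $Q$.

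A tilde marks a candidate value $\tilde\eta$ and any quantity computed from it. In particular, $\tilde g_w=\tilde r_w\tilde\mu_w$. The components of $\tilde\eta$ have the same arguments as those of $\eta$, but need not be compatible with one another. Appendix B.1 checks that $m_C$ equals FMPQ's moment function at every $\tilde\eta$.

Split the sample evenly into a fixed number of folds $I_1,\dots,I_K$. Let $\hat\eta_k$ be computed from the observations outside $I_k$, and let $k(i)$ be the fold of observation $i$. The estimator $\hat\tau_C$ solves $\sum_i m_C(Z_i,\tau,\hat\eta_{k(i)})=0$.

### 3.2 Asymptotic Theory

Write $\Delta f=\tilde f-f$ and $\|f\|=(\mathbb E|f|^2)^{1/2}$. Here $|\cdot|$ is the Euclidean norm, with $|\Delta Q|^2=\int_0^1\Delta Q(u)^2du$. For $C=C_\pm$, put $r_+=r$ and $r_-=1-r$, so that $d=Q(1-r_\pm)$.

**Assumption 3.1 (Regularity Conditions).** For constants $M\ge1$ and $\epsilon\in(0,1/2)$, we have $|Y|\le M$ and $e,r,\pi\in[\epsilon,1-\epsilon]$. One of the following holds.

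- (a) $C=C_\pm$, and $F$ has a density bounded by $M$.
- (b) $C=C_\pm$, $Y\in\{0,1\}$, and $\mu-r_\pm$ has a density bounded by $M$.
- (c) $F$ has a density bounded by $M$. On $[0,1]\times[\epsilon,1-\epsilon]$, $b$ is twice continuously differentiable, and $|\partial_ub|,|\partial_tb|,|\partial_t\partial_ub|,|\partial_t^2b|\le M$.

**Assumption 3.2 (Realization Set).** For some $\delta_n\to0$, with probability tending to one every $\hat\eta_k$ lies in the set $R_n$ of all $\tilde\eta$ such that
$$
\tilde e,\tilde r,\tilde\pi\in[\epsilon,1-\epsilon],\qquad \|\Delta\eta\|\le\delta_n,\qquad \max\big(\|\Delta\omega\|\,\|\Delta\kappa\|,\ \|\Delta r\|\,\|\Delta\pi\|\big)\le\delta_nn^{-1/2},
$$
and, in the respective cases:

- (a) $\|\Delta d\|^2\le\delta_nn^{-1/2}$.
- (b) $\tilde d=\mathbf 1\{\tilde\mu>r_\pm\}$ or $\tilde d=\mathbf 1\{\tilde\mu>\tilde r_\pm\}$, for some $\tilde\mu$ with $\|\tilde\mu-\mu\|_\infty^2\le\delta_nn^{-1/2}$.
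- (c) $\max(\|\Delta r\|^2,\|\Delta Q\|^2)\le\delta_nn^{-1/2}$.

**Theorem 3.1.** *Take finitely many copulas, each satisfying Assumptions 3.1 and 3.2. Stack $\tau_C$, $\hat\tau_C$, $m_C(Z_i,\tau_C,\eta)$ and $m_C(Z_i,\hat\tau_C,\hat\eta_{k(i)})$ into vectors $\tau$, $\hat\tau$, $m_i$ and $\hat m_i$. Let $\Sigma=\mathbb E[m_im_i^\top]$. Then:*

*(i) $\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_im_i+o_P(1)\to_dN(0,\Sigma)$.*

*(ii) $n^{-1}\sum_i\hat m_i\hat m_i^\top\to_P\Sigma$.*

*(iii) The diagonal entry $\sigma_C^2$ of $\Sigma$ satisfies*
$$
\varphi^2\sigma_C^2\ge\mathbb E\big[A(\bar\mu_1-\bar\mu_0-\tau_C)^2\big]+\mathbb E\Big[(1-A)\,\ell^2\operatorname{Var}\Big(\frac{H_1}{e_1}-\frac{H_0}{e_0}\,\Big|\,V,A=0\Big)\Big]. \tag{3.3}
$$

The idea of the proof is to regard $\tilde H_w+\tilde d\,(W_w-\tilde r_w)$ as a substitute for $W_wY$, whose conditional mean under $C$ is $g_w$. The error in the conditional mean of the substitute is
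$$
D_w=\mathbb E_O\tilde H_w-\tilde d\,\Delta r_w-g_w .
$$
Since $\tilde H_0+\tilde H_1=Y$, $\Delta r_0=-\Delta r_1$ and $g_0+g_1=\mu$, we have $D_0=-D_1$. Below, $\lesssim$ hides constants that depend only on $M$ and $\epsilon$.

**Lemma 3.1 (Exact Bias).** *Under Assumption 3.1, for $\tilde\eta\in R_n$,*
$$
\mathbb E\tilde\psi_w-\mathbb E[A\bar\mu_w]=\mathbb E\Big[\frac{A\,\Delta e_w\,\Delta\bar\mu_w+(1-A)\,\Delta\ell\,(\tilde H_w-\tilde g_w)+A\,D_w}{\tilde e_w}\Big].
$$

**Lemma 3.2 (Substitution Error).** *Under Assumption 3.1, $\mathbb E_OH_w=g_w$, and $\mathbb E|D_w|\lesssim\delta_nn^{-1/2}$ for $\tilde\eta\in R_n$.*

### 3.3 Comparison with Theorems 4.1, 4.2 and 5.1 in FMPQ

Applied to the pair $(C_+,C_-)$, Theorem 3.1 gives FMPQ's Theorems 4.1 and 4.2. Applied to one smooth copula, it gives their Theorem 5.1.

Their Assumptions 4.1(i), 5.1 and 5.2(ii) supply the cases of Assumption 3.1, and their Assumptions 4.2 and 5.3 supply the rates. The bounds on the true $r$ and $\pi$ follow by taking $L_2$ limits of $\tilde r$ and $\tilde\pi$. They pass to $e=\mathbb E[r\mid X,A=1]$.

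The two alternatives in their Assumptions 4.1(ii) and 5.2(i) make the first or the second term of (3.3) positive, so $\sigma_C^2>0$. To match their Assumption 4.1(ii), note that up to a function of $V$, the variable $H_1/e_1-H_0/e_0$ equals
$$
\frac{(Y-d)_+}{e}+\frac{(Y-d)_-}{1-e}\ \text{ for }C_+,\qquad -\frac{(Y-d)_-}{e}-\frac{(Y-d)_+}{1-e}\ \text{ for }C_- .
$$

We have made explicit four conditions that FMPQ's proofs use but their displayed assumptions omit.

1. The estimate $\tilde e$ is bounded away from 0 and 1. They use this in Part 2-2 of the proof of their Lemma B.2.
2. The quantile rate and the binary density condition hold for $C_-$ as well as $C_+$. They state them for $C_+$ and treat $C_-$ by analogy.
3. For binary outcomes, $\tilde d$ is obtained by thresholding $\tilde\mu$. They use this in Part 3-3 of the same proof.
4. For smooth copulas, $\|\Delta\eta\|\le\delta_n$. They use this for the $L_2$ bounds in the proof of their Lemma C.1.

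Appendix C shows that the conclusion can fail when any one of these is omitted.

Several of FMPQ's conditions are not needed: the $L_q$ bound on $\Delta\eta$, continuity and a lower bound for the density, the bound on $\partial_t^2\partial_ub$, and the lower bounds on $\delta_n$. Moreover, their binary proof thresholds $\tilde\mu$ at the unknown $r$. Case (b) also covers the feasible threshold $\tilde r$, with no additional rate condition.

## 4 Concluding Remarks

FMPQ's limit theory follows from one exact bias identity, which holds for both treatment arms and all the copulas they treat. Two of its terms are the usual products of nuisance errors. The density, margin and smoothness conditions serve mainly to make the third term second order.

## A Proof of Theorem 2.1

Given $(V,A=1)$, $Y$ has distribution function $F$ by Assumption 2.1(iii). Hence $(Y,W)$ has the same conditional law as $(Q(U),\mathbf 1\{U'>1-r\})$. Conditioning on $U$ gives $\mathbb E[W_wY\mid V,A=1]=g_w$. By (2.1) and Assumption 2.1(ii),
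$$
e_w\bar\mu_w=\mathbb E[W_wY(w)\mid X,A=1]=e_w\,\mathbb E[Y(w)\mid X,A=1].
$$
So the ATE is $\tau_C$. The two formulas follow from (2.1) and $g_0=\mu-r\mu_1$. If $F$ is degenerate, then $Q\equiv\mu$, and $\int_0^1b(u,r)\,du=r$ gives $g_w=r_w\mu$ for every $C$. ∎

## B Proofs for Section 3

### B.1 Agreement with FMPQ's Moment Functions

Grouped by treatment arm, each of FMPQ's moment functions is $(\psi_1-\psi_0-A\tau)/\varphi$ with
$$
\psi_w=A\bar\mu_w+\frac1{e_w}\Big\{AW_w(\mu_w-\bar\mu_w)+A(d-\mu_w)(W_w-r_w)+(1-A)\,\ell\,r_w(h_w-\mu_w)\Big\}.
$$
Here $d$ is their $q_{C_\pm}$ or $d_{C_o}$, and $h_w$ is their $H_U$, $H_L$ or $h_{C_o,w}$. The terms $AW_w\mu_w$ cancel, leaving (3.2) with $r_wh_w$ in place of $H_w$.

To see that $r_wh_w=H_w$, use $uz-(Y-z)_-=Y-J(u,z)$. For $C_+$, their definitions read
$$
r_1h_1=rd+(Y-d)_+=H_1,\qquad r_0h_0=(1-r)d-(Y-d)_-=Y-H_1 .
$$
For $C_-$, the two arms are exchanged. For a smooth copula, $r_1h_1=H_1$ by definition, and
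$$
r_0h_0=(1-b(1,r))Y+\int_0^1\{Y-J(u,Q(u))\}\,\partial_ub(u,r)\,du=Y-H_1 .
$$
These identities are algebraic, so they hold at every $\tilde\eta$.

### B.2 Proof of Lemma 3.1

Take expectations in (3.2) at $\tilde\eta$. In the first term, conditioning on $(X,A)$ replaces $W_w$ by $e_w$. In the braces, conditioning on $(V,A)$ replaces $W_w$ by $r_w$. Split $\tilde\ell=\ell+\Delta\ell$. Since $(1-\pi)\ell=\pi$, we have $\mathbb E[(1-A)\ell f]=\mathbb E[A\,\mathbb E_Of]$ for integrable $f(V,Y)$. Therefore
$$
\mathbb E\tilde\psi_w=\mathbb E\Big[\frac{A\,\Delta e_w\,\tilde{\bar\mu}_w+A\{\tilde g_w-\tilde d\,\Delta r_w+\mathbb E_O\tilde H_w-\tilde g_w\}+(1-A)\,\Delta\ell\,(\tilde H_w-\tilde g_w)}{\tilde e_w}\Big].
$$
The expression in braces is $D_w+g_w$. Finally, (2.1) gives
$$
\mathbb E\Big[\frac{Ag_w}{\tilde e_w}\Big]=\mathbb E\Big[\frac{Ae_w\bar\mu_w}{\tilde e_w}\Big]=\mathbb E[A\bar\mu_w]-\mathbb E\Big[\frac{A\,\Delta e_w\,\bar\mu_w}{\tilde e_w}\Big].\qquad∎
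$$

### B.3 Proof of Lemma 3.2

For $u\in(0,1)$ and $z\in\mathbb R$,
$$
\mathbb E_OJ(u,z)=\int_u^1Q(v)\,dv+L(u,z),\qquad L(u,z):=\int_{Q(u)}^z(F(y)-u)\,dy\ \ge0. \tag{B.1}
$$
This holds at $z=Q(u)$ because $\mathbb E_O(Y-Q(u))_+=\int_u^1(Q(v)-Q(u))\,dv$. It extends to all $z$ because $\mathbb E_O(Y-z)_+=\int_z^\infty(1-F(y))\,dy$. If $F$ has a density bounded by $M$, then $F(Q(u))=u$, and so
$$
L(u,z)\le M(z-Q(u))^2/2. \tag{B.2}
$$

**Part 1: Worst-case bounds.** For $C_+$, we have $g_1=\int_{1-r}^1Q$ and
$$
\tilde H_1-\tilde d\,\Delta r=r\tilde d+(Y-\tilde d)_+=J(1-r,\tilde d).
$$
Thus $D_1=L(1-r,\tilde d)$ by (B.1). For $C_-$, the same computation in arm 0 gives $D_0=L(r,\tilde d)$. In both cases,
$$
|D_w|=L(1-r_\pm,\tilde d). \tag{B.3}
$$

In case (a), (B.2) gives $\mathbb E|D_w|\le M\|\Delta d\|^2/2$.

In case (b), $F=1-\mu$ on $[0,1)$. Hence $d=\mathbf 1\{\mu>r_\pm\}$ and $|D_w|=|\mu-r_\pm|\,|\Delta d|$. Let $a=\|\tilde\mu-\mu\|_\infty$. With either threshold, $\Delta d\ne0$ implies $|\mu-r_\pm|\le a+|\Delta r|\le2\max(a,|\Delta r|)$. Therefore
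$$
\mathbb E|D_w|\le2a\,\mathbb P(|\mu-r_\pm|\le2a)+2\,\mathbb E|\Delta r\,\Delta d|\le8Ma^2+2\|\Delta r\|\,\|\Delta d\| .
$$

**Part 2: Smooth copulas.** Let $G(t)=\int_0^1Q(u)b(u,t)\,du$. Then $G(r)=g_1$, $G'(r)=d$ and $|G''|\le M^2$. By Fubini's theorem,
$$
G(t)=b(0,t)\,\mu+\int_0^1\Big(\int_u^1Q(v)\,dv\Big)\partial_ub(u,t)\,du .
$$
Applying (B.1) under the integral that defines $\tilde H_1$, we get
$$
D_1=\{G(\tilde r)-G(r)-G'(r)\Delta r\}-\Delta d\,\Delta r+\int_0^1L(u,\tilde Q(u))\,\partial_ub(u,\tilde r)\,du . \tag{B.4}
$$
Taylor's theorem and (B.2) give $\mathbb E|D_w|\lesssim\|\Delta r\|^2+\|\Delta r\|\,\|\Delta d\|+\|\Delta Q\|^2$.

In all three cases the bound is $\lesssim\delta_nn^{-1/2}$ on $R_n$. At $\tilde\eta=\eta$, both (B.3) and (B.4) vanish, which says that $\mathbb E_OH_w=g_w$. ∎

### B.4 Proof of Theorem 3.1

Fix one copula, and let $\xi=\psi_1-\psi_0-A\tau_C$. Each $\mu_w$ is a weighted average of $Q$, and $|Q|\le M$. Hence the true $\kappa$, $g_w$, $H_w$ and $\xi$ are bounded. The two lemmas at $\tilde\eta=\eta$ give $\mathbb E\xi=0$.

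**Part 1: Mean-square error and bias.** Let $\tilde\eta\in R_n$. Pointwise,
$$
|\Delta H_w|+|\Delta g_w|\lesssim|\Delta r|+|\Delta\kappa| . \tag{B.5}
$$
Indeed, first move $r$ to $\tilde r$ with $\kappa$ at its bounded true value; the derivatives in $r$ are bounded. Then move $\kappa$ to $\tilde\kappa$, using that $J(u,\cdot)$ is 1-Lipschitz and, in case (c), that $|\partial_ub|\le M$.

By (3.2), $\psi_w$ is a sum of products $\alpha\beta$. In each, $\alpha$ is a bounded Lipschitz function of $(e,r,\pi)\in[\epsilon,1-\epsilon]^3$, and $\beta$ is one of $\bar\mu_w,g_w,d,H_w$. Since $\Delta(\alpha\beta)=\tilde\alpha\,\Delta\beta+\beta\,\Delta\alpha$, (B.5) gives $|\Delta\xi|\lesssim|\Delta\eta|$.

In Lemma 3.1 we may replace $\tilde H_w-\tilde g_w$ by $\Delta H_w-\Delta g_w$, because $\mathbb E_OH_w=g_w$. The Cauchy–Schwarz inequality and (B.5) then give
$$
|\mathbb E\Delta\xi|\lesssim\|\Delta e\|\,\|\Delta\kappa\|+\|\Delta\pi\|\big(\|\Delta r\|+\|\Delta\kappa\|\big)+\mathbb E|D_1| .
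$$
By Lemma 3.2 and the definition of $R_n$,
$$
\|\Delta\xi\|\lesssim\delta_n,\qquad|\mathbb E\Delta\xi|\lesssim\delta_nn^{-1/2}. \tag{B.6}
$$

**Part 2: Asymptotic normality.** Let $\Delta\xi_i$ denote $\Delta\xi$ evaluated at $Z_i$ and $\hat\eta_{k(i)}$. Given the observations outside $I_k$, the variables $\Delta\xi_i$ for $i\in I_k$ are i.i.d. On the event $\hat\eta_k\in R_n$, (B.6) bounds the conditional second moment of $n^{-1/2}\sum_{i\in I_k}\Delta\xi_i$ by
$$
\|\Delta\xi\|^2+n(\mathbb E\Delta\xi)^2\lesssim\delta_n^2 .
$$
So this sum is $o_P(1)$. The estimating equation reads
$$
\sqrt n(\hat\tau_C-\tau_C)\cdot\frac1n\sum_i\frac{A_i}{\hat\varphi_{k(i)}}=\sum_{k=1}^K\frac1{\hat\varphi_k\sqrt n}\sum_{i\in I_k}(\xi_i+\Delta\xi_i).
$$
We have $\hat\varphi_k\to_P\varphi$ and $n^{-1/2}\sum_{i\in I_k}\xi_i=O_P(1)$. Hence the average on the left tends to one in probability, and the right side is $n^{-1/2}\sum_i\xi_i/\varphi+o_P(1)$. Stacking over the copulas and applying the central limit theorem proves (i). The matrix $\Sigma$ may be singular.

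**Part 3: The variance.** The coordinate of $\hat m_i$ for $C$ is $\{\xi_i+\Delta\xi_i-A_i(\hat\tau_C-\tau_C)\}/\hat\varphi_{k(i)}$. By (B.6) and the conditional Markov inequality, $n^{-1}\sum_i(\Delta\xi_i)^2=o_P(1)$. Thus $n^{-1}\sum_i|\hat m_i-m_i|^2=o_P(1)$. The Cauchy–Schwarz inequality and the law of large numbers give (ii).

By (3.2) and (2.1), $\mathbb E[\xi\mid X,A=1]=\bar\mu_1-\bar\mu_0-\tau_C$. Jensen's inequality therefore bounds $\mathbb E[A\xi^2]$ below by the first term of (3.3). On $\{A=0\}$,
$$
\xi=\ell\Big(\frac{H_1-g_1}{e_1}-\frac{H_0-g_0}{e_0}\Big),
$$
so $\mathbb E[(1-A)\xi^2]$ equals the second term. Since $\varphi^2\sigma_C^2=\mathbb E\xi^2$, this proves (iii). ∎

## C Counterexamples for Section 3.3

This appendix is not used in the proofs above. Let $S$ be constant, $X$ uniform on $[0,1]$, and $\pi=1/2$. We use two models.

- In Model I, $r=1/2$ and $F$ is uniform on $[0,1]$.
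- In Model II, $Y$ is binary, $r=(1+X)/4$ and $\mu=1-r+X^2/8$. Here $\mu-r\ge1/8$, and $\mu-r$ has a bounded density.

The nuisance estimates are deterministic and equal the truth except where stated. For large $n$, each example satisfies FMPQ's displayed assumptions with $\delta_n=n^{-1/20}$.

**Condition 1.** In Model I with $C_+$, let $\tilde e=1/n$ on $\{X\le1/n\}$. With probability bounded away from zero, exactly one observation lies in this set, and it has $A=0$ and $Y<1/2$. That observation has $\tilde\psi_1=-n/8$, so $\hat\tau_{C_+}$ is inconsistent.

**Conditions 2 and 3.** When $\Delta\omega=0$, the computation in Appendix B.2 gives $\mathbb E\Delta\xi=\mathbb E[AD_1/(e_1e_0)]$. For $C_\pm$, $D_1$ has constant sign, and $\Delta\xi$ is bounded in the examples below. So $\sqrt n(\hat\tau_C-\tau_C)$ diverges whenever $\sqrt n\,\mathbb E|D_1|\to\infty$. By (B.3), this happens in each of the following cases.

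- *No rate for the lower quantile.* In Model I with $C_-$, let $\tilde d=1/2+n^{-1/8}$. Then $|D_1|=n^{-1/4}/2$.
- *No density bound for $\mu-r_-$.* In Model II with $C_-$, threshold $\tilde\mu=\mu-n^{-3/10}$. Then $|D_1|=(X^2/8)\mathbf 1\{X^2/8\le n^{-3/10}\}$, whose mean is of order $n^{-9/20}$.
- *No link between $\tilde d$ and $\tilde\mu$.* In Model II with $C_+$, let $\tilde\mu=\mu$ and $\tilde d=\mathbf 1\{X>n^{-1/4}\}$. Then $\mathbb E|D_1|\ge n^{-1/4}/8$.

**Condition 4.** In Model I with $C(u,v)=uv\{1+(1-u)(1-v)\}$, let $\tilde{\bar\mu}_1=\bar\mu_1+c$ for a constant $c$. This adds $2cA(1-2W)$ to the moment function. For large $c$, the limiting variance exceeds $\sigma_C^2$.
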